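\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\IT}{\mathrm{IT}}
\renewcommand{\abstractname}{Summary}

\begin{document}

\title{The greedy Gauss-Seidel method can asymptotically outperform greedy randomized coordinate descent by a factor of the order of the squared condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The greedy Gauss-Seidel (GGS) method of Zhang and Li and the greedy randomized coordinate descent (GRCD) method of Bai and Wu have similar convergence bounds and, in most reported experiments, similar iteration numbers. We show that their true rates can be far apart. For every $n\geq4$ we construct matrices $A$ with $n$ columns and arbitrarily large $\kappa=\mathrm{cond}(A)^2$ with the following property. In exact arithmetic, for almost every right-hand side and as $\varepsilon\to0$, the GGS method reaches accuracy $\varepsilon$ in $O(n\ln(1/\varepsilon))$ iterations, with a constant independent of $\kappa$. Every realization of the GRCD method needs $\Omega(n\kappa\ln(1/\varepsilon))$ iterations, the worst order possible, and so does the rule that always takes the locally best step. For the GGS method, $\kappa$ enters only through an initial phase. The construction uses very unequal column norms, and a general lower bound explains why. For columns of equal norm we obtain a speed-up of order $\kappa$ at a fixed tolerance, with high probability, for solutions in an open cone.

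\medskip
\noindent\textbf{Keywords:} greedy Gauss-Seidel method, greedy randomized coordinate descent method, Gauss-Southwell-Lipschitz rule, lower bound, linear least squares problem
\end{abstract}

\section{Introduction}\label{sec1}
Gauss-Seidel type methods solve a linear least squares problem by correcting one unknown at a time. They differ only in how the working column of the matrix $A$ is chosen. Leventhal and Lewis \cite{LL} proved linear convergence in expectation for a random choice. Bai and Wu \cite{BW19} restricted the random choice to columns that give nearly the largest decrease of the residual, which leads to the greedy randomized coordinate descent (GRCD) method.

Zhang and Li \cite{ZL} then proposed the greedy Gauss-Seidel (GGS) method. It selects a largest entry of the residual of the normal equation, as in the Gauss-Southwell rule, and consults the column norms in the selection only to break ties. Their convergence factor is slightly better than that of the GRCD method in a favorable case. In their experiments the \emph{IT speed-up}, that is, the iteration number of the GRCD method divided by that of the GGS method, lies between $0.42$ and $1.41$.

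Other analyses suggest that ignoring the column norms can only be a disadvantage. Nutini et al.\ \cite{N15} showed that the Gauss-Southwell-Lipschitz (GSL) rule, which takes the best possible single step, has a guarantee at least as good as that of the Gauss-Southwell rule. Gower et al.\ \cite{Gower} showed that its guarantee also dominates those of rules of Bai--Wu type. Further upper bounds can be found in \cite{GO,N16,FS,Su}. For a fixed number of columns, all these convergence factors tend to $1$ when two columns become nearly parallel. Ke and Luo \cite{KL} avoid this deterioration by adding corrections in an approximate kernel, which changes the method. As for lower bounds, Stich et al.\ \cite{Stich} gave a quadratic on which greedy selection gains only a constant factor over uniform sampling, and Sun and Ye \cite{SY} separated cyclic from random selection by a factor of order $n^2$. We know of no earlier example in which the speed-up of the GGS method against the GRCD or GSL method grows with the condition number.

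In the present paper we construct such examples. Let $\kappa=\mathrm{cond}(A)^2$. On an explicit family of $4\times4$ matrices with two nearly parallel columns, the GGS method needs at most $C\kappa+9\ln(1/\varepsilon)$ iterations. This holds for every initial error outside one hyperplane, and $C$ depends logarithmically on the relative distance to that hyperplane. The GRCD and GSL methods need $\Omega(\kappa\ln(1/\varepsilon))$ iterations for almost every initial error. So the IT speed-up is at least of order $\kappa$ in the limit $\varepsilon\to0$, and the same is true in every dimension $n\geq4$. We also prove a lower bound for general matrices, which shows that this behavior requires unequal column norms. Finally, a $3\times3$ example with unit columns has a speed-up of order $\kappa$, with high probability, already at the tolerance used in \cite{ZL}, although not for all right-hand sides. All matrices are specially designed, and all results assume exact arithmetic.

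In both examples the GGS method controls the slow component of the error by a sequence of sign tests with geometrically decreasing corrections. This device is classical in the CORDIC algorithm \cite{Volder} and in analog-to-digital conversion \cite{DDGV}, and we borrow from there the idea of an invariant interval for the rescaled remainder.

Section \ref{sec2} fixes the notation and recalls the three methods. Section \ref{sec3} contains the main example and the general lower bound. Section \ref{sec4} treats columns of equal norm.

\section{Notation and Preliminaries}\label{sec2}
As in \cite{ZL}, $z^{(j)}$ is the $j$th entry of a vector $z$, $A_{(j)}$ is the $j$th column of $A$, and $e_j$ is the $j$th unit vector. We write $t^+=\max\{t,0\}$. The matrix $A\in\mathbb R^{m\times n}$ has full column rank, $\lambda_{\min}$ is the smallest eigenvalue of $A^TA$, and $\kappa=\|A\|_2^2/\lambda_{\min}$. Let $x_\star$ be the minimizer of $\|b-Ax\|_2^2$. For an iterate $x_k$ put
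\[
z_k=x_\star-x_k,\qquad s_k=A^T(b-Ax_k)=A^TAz_k .
\]
We omit $k$ when we mean the current iterate.

\begin{alg}\label{alg1}
The GGS, GSL and GRCD methods. For $k=0,1,2,\ldots$, while $s_k\neq0$, let $g_j=|s_k^{(j)}|^2/\|A_{(j)}\|_2^2$ and select $j_k$ by one of the following rules.
\begin{itemize}
\item[] GGS: among the indices maximizing $|s_k^{(j)}|$, take one with the smallest $\|A_{(j)}\|_2$.
\item[] GSL: take an index maximizing $g_j$.
\item[] GRCD: draw $j_k$ with probability proportional to $|s_k^{(j)}|^2$ from
\[
\mathcal V_k=\Big\{j\ \Big|\ g_j\geq\tfrac12\big(\max\nolimits_i g_i+\|s_k\|_2^2/\|A\|_F^2\big)\Big\}.
\]
\end{itemize}
Then set $x_{k+1}=x_k+s_k^{(j_k)}e_{j_k}/\|A_{(j_k)}\|_2^2$.
\end{alg}

An update with $j_k=j$ is called a \emph{step $j$}. It minimizes $\|Az\|_2^2$ over $z^{(j)}$, decreases this quantity by $g_j$, and makes $s^{(j)}$ zero. Hence none of the rules uses the same index twice in succession. The errors depend only on $A^TA$, on $z_0$ and on the choices made, so it is irrelevant whether $Ax=b$ is consistent. A statement about almost every $z_0$ holds for every $x_0$ and almost every $b$, and also for every $b$ and almost every $x_0$. For $0<\varepsilon<1$ let
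\[
\IT(\varepsilon)=\min\{k\mid \|z_k\|_2^2\leq\varepsilon\|z_0\|_2^2\}.
\]
For $x_0=0$ and $\varepsilon=10^{-6}$ this is the accuracy criterion of \cite{ZL}.

We call an iteration sequence \emph{$\theta$-greedy}, where $0<\theta\leq1$, if $g_{j_k}\geq\theta\max_jg_j$ at every step. This is the weak greedy condition of \cite{Tem,GO}. The GSL method is $1$-greedy, and every realization of the GRCD method is $\frac12$-greedy. The GGS method is $\rho^{-2}$-greedy, where
\[
\rho=\max_j\|A_{(j)}\|_2\big/\min_j\|A_{(j)}\|_2 .
\]
Let $\hat A$ be $A$ with its columns normalized, and let $\mu_1\leq\dots\leq\mu_n$ be the eigenvalues of $\hat A^T\hat A$. Then $\mu_1\geq1/\kappa$ and $1\leq\mu_n\leq n$. From $\sum_jg_j\geq\mu_1\|Az\|_2^2$ we get the standard bound for $\theta$-greedy sequences,
\begin{equation}\label{up1}
\|Az_{k+1}\|_2^2\leq\Big(1-\frac{\theta\mu_1}{n}\Big)\|Az_k\|_2^2 .
\end{equation}
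Similarly, $\|s\|_2^2\geq\lambda_{\min}\|Az\|_2^2$ gives for the GGS method (cf.\ \cite{N15,ZL})
\begin{equation}\label{up2}
\|Az_{k+1}\|_2^2\leq\Big(1-\frac{\lambda_{\min}}{n\max_j\|A_{(j)}\|_2^2}\Big)\|Az_k\|_2^2 .
\end{equation}

\section{A Convergence Factor Independent of the Condition Number}\label{sec3}
Let $W\geq10^3$, $\gamma=10^4$ and $N=W^2+\gamma+13$. We consider
\begin{equation}\label{AW}
A_W=\begin{pmatrix}W&W&0&0\\0&100&0&0\\0&2&2&0\\0&3&2&1\end{pmatrix},\qquad
A_W^TA_W=\begin{pmatrix}W^2&W^2&0&0\\W^2&N&10&3\\0&10&8&2\\0&3&2&1\end{pmatrix}.
\end{equation}
Note that $N\leq1.0101W^2$ and $\gamma+13\leq0.01N$. The rows of $A_W^{-1}$ are $(W^{-1},-0.01,0,0)$, $(0,0.01,0,0)$, $(0,-0.01,0.5,0)$ and $(0,-0.01,-1,1)$. A spectral norm lies between the largest row norm and the Frobenius norm, so
\begin{equation}\label{cond}
0.44\leq\lambda_{\min}\leq0.5,\qquad 4W^2\leq\kappa\leq4.6W^2 .
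\end{equation}
The sine of the angle between the first two columns is less than $101/W$. Hence every column scaling of $A_W$ has condition number at least $W/101$.

Write $y=z^{(2)}$. Subtracting the other three rows of $A_W^TA_W$ from the second gives
\begin{equation}\label{key}
s^{(2)}-s^{(1)}=s^{(3)}+s^{(4)}+\gamma y .
\end{equation}
The four steps act as follows, and only step 2 changes $y$:
\begin{equation}\label{steps}
\begin{array}{ll}
\text{step 1:}& s\leftarrow s-s^{(1)}(1,1,0,0)^T,\\[2pt]
\text{step 2:}& s\leftarrow s-t\,(W^2,N,10,3)^T,\quad y\leftarrow y-t,\quad\text{where } t=s^{(2)}/N,\\[2pt]
\text{step 3:}& s\leftarrow s-s^{(3)}(0,\tfrac54,1,\tfrac14)^T,\\[2pt]
\text{step 4:}& s\leftarrow s-s^{(4)}(0,3,2,1)^T.
\end{array}
\end{equation}
We call $t$ the \emph{increment} of the step 2. The GGS method resolves ties in the order of preference $4,3,1,2$.

The idea of the construction is the following. Alternating steps 3 and 4 halve the residual entries $s^{(3)}$ and $s^{(4)}$. The entry $y$ is the slow one, because an increment is only of size $\|s\|_\infty/N$. By (\ref{key}), comparing the unscaled entries of $s$ amounts to testing the sign of $y$. We shall see that these tests bring $y$ down to the size of one increment and keep it there. A bounded number of steps is then enough to halve it.

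We need one estimate that holds for an arbitrary order of steps:
\begin{equation}\label{energy}
\|A_Wz_k\|_2\leq250\|z_0\|_2\quad\text{once a step 1 or a step 2 has been made.}
\end{equation}
To see this, let $B$ be the trailing $3\times3$ block of $A_W$. Then $\|B\|_2\leq101$ and
\begin{equation}\label{split}
\|A_Wz\|_2^2=W^2(z^{(1)}+z^{(2)})^2+\|B(z^{(2)},z^{(3)},z^{(4)})^T\|_2^2 .
\end{equation}
Steps 3 and 4 fix $z^{(1)},z^{(2)}$ and do not increase the second term. A step 1 removes the first term. A step 2 does at least as well as replacing $z^{(2)}$ by $-z^{(1)}$. So the first step with index 1 or 2 leaves $\|A_Wz\|_2\leq101(1+\sqrt2)\|z_0\|_2$, which proves (\ref{energy}).

\begin{thm}\label{thm1}
Let $A=A_W$ with $W\geq10^3$, and let $z_0^{(4)}\neq0$. Put $\Lambda=\ln(\|z_0\|_2/|z_0^{(4)}|)$ and $K=(110+19\Lambda)W^2$. Then the GGS method satisfies, for all $k\geq K$,
\begin{equation}\label{fast}
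\|s_k\|_2\leq12000\cdot0.945^{\,k-K}\|z_0\|_2,\qquad \|z_k\|_2\leq30000\cdot0.945^{\,k-K}\|z_0\|_2 .
\end{equation}
Moreover, for all $0<\varepsilon<1$,
\begin{equation}\label{itfast}
\IT_{\rm GGS}(\varepsilon)\leq(28+5\Lambda)\kappa+9\ln(1/\varepsilon).
\end{equation}
\end{thm}

\begin{proof}
\emph{Part 1: the initial phase.} We have $\|Az_1\|_2\leq250\|z_0\|_2$. If $j_0\in\{1,2\}$, this is (\ref{energy}). Otherwise
\[
W^2|z_0^{(1)}+z_0^{(2)}|=|s_0^{(1)}|\leq\max\{|s_0^{(3)}|,|s_0^{(4)}|\}\leq13\|z_0\|_2,
\]
and it follows from (\ref{split}). As long as no step 4 has been made, $z_k^{(4)}=z_0^{(4)}$. For such $k\geq1$, (\ref{up2}) and (\ref{cond}) give
\[
0.44\,|z_0^{(4)}|^2\leq\|Az_k\|_2^2\leq(1-0.11/N)^{k-1}\,250^2\|z_0\|_2^2 .
\]
Hence a step 4 occurs. The number $k_0$ of steps up to and including the first one satisfies
\begin{equation}\label{k0}
k_0\leq2+(109.1+18.4\Lambda)W^2 .
\end{equation}

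\emph{Part 2: rounds.} Divide the later steps into rounds $\ell=0,1,2,\ldots$, each of which ends with its first step with index 3 or 4. We call $s^{(3)}$ \emph{active} and $s^{(4)}$ \emph{passive} in even rounds, and the other way round in odd rounds. Put
\[
(p_\ell,p'_\ell,\nu_\ell)=(10,3,\tfrac14)\ \text{ for even }\ell,\qquad (p_\ell,p'_\ell,\nu_\ell)=(3,10,2)\ \text{ for odd }\ell .
\]
Let $\sigma_\ell$ be the active entry at the start of round $\ell$. We prove by induction that at this moment
\begin{equation}\label{inv}
\text{the passive entry is }0,\qquad\sigma_\ell\neq0,\qquad|s^{(1)}|+|s^{(2)}|\leq14|\sigma_\ell| .
\end{equation}
Just before the first step 4 we have $z\neq0$, so $\tau:=|s^{(4)}|=\|s\|_\infty>0$. After it, $s^{(4)}=0$, $|s^{(3)}|\geq\tau$, $|s^{(1)}|\leq\tau$ and $|s^{(2)}|\leq4\tau$. Thus (\ref{inv}) holds for $\ell=0$.

Assume (\ref{inv}) for round $\ell$. By (\ref{steps}), a step 1 does not increase $|s^{(1)}|+|s^{(2)}|$, and a step 2 decreases it by at least $(\gamma+13)|t|$. So the increments of the round satisfy $\sum|t|\leq0.0014|\sigma_\ell|$. If $T$ is the sum of the increments made so far in the round, the active entry is $a=\sigma_\ell-p_\ell T$ and the passive entry is $-p'_\ell T$. Therefore
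\begin{equation}\label{act}
|a-\sigma_\ell|\leq0.014|\sigma_\ell|,\qquad|p'_\ell T|\leq0.014|\sigma_\ell| .
\end{equation}
In particular the passive index is not selected, and every increment has
\begin{equation}\label{tmin}
|t|\geq0.986|\sigma_\ell|/N .
\end{equation}
Hence the round contains at most $N/700$ steps 2 and at most $N/350+2$ steps in all, and it ends with a step on the active index.

Let $T_\ell$ be the sum of all increments of the round, and let $\tau_\ell=\sigma_\ell-p_\ell T_\ell$ be the active entry before the last step. By (\ref{steps}),
\begin{equation}\label{next}
\sigma_{\ell+1}=-p'_\ell T_\ell-\nu_\ell\tau_\ell=-\nu_\ell(\sigma_\ell+2T_\ell).
\end{equation}
So $\sigma_{\ell+1}$ and $\sigma_\ell$ have opposite signs, and
\begin{equation}\label{ratio}
0.997\,\nu_\ell|\sigma_\ell|\leq|\sigma_{\ell+1}|\leq1.003\,\nu_\ell|\sigma_\ell| .
\end{equation}
Before the last step, $|s^{(1)}|,|s^{(2)}|\leq|\tau_\ell|$. That step fixes $s^{(1)}$ and subtracts $(1+\nu_\ell)\tau_\ell$ from $s^{(2)}$. Afterwards
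\[
|s^{(1)}|+|s^{(2)}|\leq1.014(3+\nu_\ell)|\sigma_\ell|\leq14|\sigma_{\ell+1}| ,
\]
which completes the induction. Since $\nu_\ell\nu_{\ell+1}=\frac12$ and $\nu_0=\frac14$, (\ref{ratio}) also gives
\begin{equation}\label{two}
|\sigma_{\ell+2}|\geq0.497|\sigma_\ell|,\qquad|\sigma_\ell|\leq0.71^\ell|\sigma_0| .
\end{equation}

\emph{Part 3: the form of a round.} In Parts 3--5 we prove that, for every $L$,
\begin{equation}\label{count}
\text{the first $L$ rounds contain at most $6L+W^2/100$ steps.}
\end{equation}
A round without a step 2 has at most two steps. So we may assume that some round contains a step 2. Let $\ell_0$ be the first such round.

Suppose a step 1 directly follows a step 2. When it is selected, $s^{(2)}=0$, and $|s^{(1)}|>|s^{(3)}|,|s^{(4)}|$ by the tie rule. It replaces $(s^{(1)},0)$ by $(0,-s^{(1)})$, so the next step is again a step 2. Consequently, if round $\ell$ contains a step 2, then its last step directly follows a step 2. At the end of that round $s^{(2)}=-(1+\nu_\ell)\tau_\ell$. By (\ref{act}) and (\ref{next}), this entry is strictly the largest in modulus, so round $\ell+1$ begins with a step 2.

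Thus every round $\ell>\ell_0$ consists of a step 2, then $P_\ell\geq0$ pairs of steps $(1,2)$, and then the last step. Its first increment has the sign of $\sigma_\ell$ and the modulus $f_\ell=(1+\nu_{\ell-1})|\tau_{\ell-1}|/N$. Since $1+1/\nu_{\ell-1}=1+2\nu_\ell$, (\ref{act}) and (\ref{ratio}) yield
\begin{equation}\label{f}
0.98(1+2\nu_\ell)|\sigma_\ell|\leq Nf_\ell\leq1.014(1+\nu_{\ell-1})|\sigma_{\ell-1}|\leq5.1|\sigma_\ell| .
\end{equation}

\emph{Part 4: the slow entry.} Let $Y_\ell$ be the value of $\operatorname{sign}(\sigma_\ell)\,y$ at the start of round $\ell$. By (\ref{key}) and (\ref{inv}),
\begin{equation}\label{Ycrude}
\gamma|Y_\ell|\leq15|\sigma_\ell| .
\end{equation}
Fix $\ell\geq\ell_0$. Replacing $z$ by $-z$ if necessary, we assume $\sigma_\ell>0$. Then $T_\ell=Y_\ell+Y_{\ell+1}$, and during the round (\ref{key}) reads
\begin{equation}\label{test}
s^{(2)}-s^{(1)}=a+\gamma Y_\ell-(\gamma+p'_\ell)T .
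\end{equation}
Just before the last step, $s^{(2)}=0$ and $-s^{(1)}\leq a$. Hence $\gamma Y_\ell\leq(\gamma+p'_\ell)(Y_\ell+Y_{\ell+1})$, which implies
\begin{equation}\label{neg}
-Y_{\ell+1}\leq10^{-3}Y_\ell^+,\qquad\ell\geq\ell_0 .
\end{equation}

Now let $\ell>\ell_0$. By (\ref{neg}), (\ref{Ycrude}) and (\ref{ratio}), $\gamma Y_\ell\geq-0.015|\sigma_{\ell-1}|\geq-0.07\sigma_\ell$. So after the first step of the round, (\ref{test}), (\ref{act}) and (\ref{f}) give
\[
-s^{(1)}\geq(0.986-0.07-0.051)\sigma_\ell>0 .
\]
A pair $(1,2)$ that starts from $(s^{(1)},s^{(2)})=(-Q,0)$ has increment $t=Q/N$ and ends at $(-W^2t,0)$. Thus all increments of the round are positive.

Suppose $P_\ell\geq1$, and let $t_*$ be the last increment. When the last pair begins, $s^{(2)}=0$, $-s^{(1)}>a$ and $T=T_\ell-t_*>0$. Then (\ref{test}) gives $T_\ell-t_*<Y_\ell$. Together with (\ref{tmin}) this yields
\begin{equation}\label{P}
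f_\ell+0.986(P_\ell-1)|\sigma_\ell|/N<Y_\ell\qquad\text{if }\ell>\ell_0\text{ and }P_\ell\geq1 .
\end{equation}
It also yields $Y_{\ell+1}=T_\ell-Y_\ell<t_*$. After the last pair the active index is selected, so $W^2t_*\leq\tau_\ell\leq\sigma_\ell$. By (\ref{f}) we get $t_*\leq f_\ell$, and hence $Y_{\ell+1}\leq f_\ell$. If instead $P_\ell=0$, then $Y_{\ell+1}=f_\ell-Y_\ell$. In both cases (\ref{neg}) implies
\begin{equation}\label{pos}
Y_{\ell+1}^+\leq f_\ell+10^{-3}Y_{\ell-1}^+,\qquad\ell>\ell_0 .
\end{equation}

\emph{Part 5: counting the steps.} Put $Z_\ell=NY_\ell^+/|\sigma_\ell|$. By (\ref{Ycrude}), $Z_\ell\leq0.0015N$. By (\ref{pos}), (\ref{f}) and (\ref{two}),
\[
Z_{\ell+2}\leq2.041(1+\nu_\ell)+0.0021Z_\ell,\qquad\ell\geq\ell_0 .
\]
Since $\nu_{\ell+2}=\nu_\ell$, induction gives, for $\ell\geq\ell_0$,
\[
Z_\ell\leq2.05(1+\nu_\ell)+R_\ell,\qquad R_\ell=0.0015N\cdot0.0021^{\lfloor(\ell-\ell_0)/2\rfloor}.
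\]
If $\ell>\ell_0$ and $P_\ell\geq3$, then (\ref{P}) and (\ref{f}) give
\[
0.986(P_\ell-1)<2.05(1+\nu_\ell)-0.98(1+2\nu_\ell)+R_\ell\leq1.25+R_\ell ,
\]
and therefore $0.72(P_\ell-2)<R_\ell$. So every round $\ell>\ell_0$ has length $2P_\ell+2\leq6+3R_\ell$. Round $\ell_0$ has length at most $N/350+2$. Finally,
\[
N/350+3\sum_{\ell>\ell_0}R_\ell\leq0.0074N\leq W^2/100,
\]
which proves (\ref{count}).

\emph{Part 6: conclusion.} By (\ref{k0}), $K\geq k_0+W^2/100+6$. Let $k\geq K$, and let the step from $z_k$ to $z_{k+1}$ belong to round $\ell$. By (\ref{count}), $k-k_0<6(\ell+1)+W^2/100$, so $\ell>(k-K)/6$. Part 2 shows that $\|s_k\|_2\leq\|s_k\|_1\leq16|\sigma_\ell|$. Part 1 shows that $|\sigma_0|\leq\|A_{(3)}\|_2\|Az_{k_0}\|_2\leq708\|z_0\|_2$. Since $0.71^{1/6}<0.945$, the first estimate in (\ref{fast}) follows from (\ref{two}). The second follows from $\|z\|_2\leq\|s\|_2/0.44$. It gives $\IT_{\rm GGS}(\varepsilon)\leq K+184+9\ln(1/\varepsilon)$, and $W^2\leq\kappa/4$ then gives (\ref{itfast}).
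\end{proof}

\begin{rmk}\label{rmk1}
Some initial errors must be excluded. From $z_0=(-1,1,0,0)^T$ the GGS method alternates steps 2 and 1 forever, and $z_{2k}=(W^2/N)^kz_0$. So a convergence factor valid for all initial errors, such as that in \cite[Theorem 1]{ZL}, cannot be better than $1-O(1/\kappa)$ on $A_W$. Outside one hyperplane, however, the asymptotic factor of the squared error is at most $0.945^2<0.9$.
\end{rmk}

\begin{rmk}\label{rmk2}
No selection rule avoids the term of order $\kappa$ in (\ref{itfast}). Consider any order of steps. By (\ref{energy}) and (\ref{split}), right after the first step with index 1 or 2, either $y=z_0^{(2)}$ or $|y+z_0^{(1)}|\leq250\|z_0\|_2/W$. A step 2 decreases $\|Az\|_2^2$ by $Nt^2$, so the later increments satisfy $N\sum t^2\leq250^2\|z_0\|_2^2$. By the Cauchy-Schwarz inequality,
\[
\|z_k\|_2\geq\min\{|z_0^{(1)}|,|z_0^{(2)}|\}-250(1+\sqrt k)\|z_0\|_2/W .
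\]
For fixed $z_0$ with $z_0^{(1)}z_0^{(2)}\neq0$ and fixed small $\varepsilon$, every rule therefore needs $\Omega(\kappa)$ steps as $W\to\infty$.
\end{rmk}

The GRCD and GSL methods in effect divide $s^{(1)}$ and $s^{(2)}$ by about $W$ before comparing them with the other entries. They lose the sign test, and for them $\kappa$ multiplies $\ln(1/\varepsilon)$.

\begin{thm}\label{thm2}
Let $A=A_W$ with $W\geq10^3$, and let $\eta=1.02\gamma/W^2$. For every $z_0$ outside a countable union of hyperplanes, and every $\frac12$-greedy sequence starting from $z_0$, there is $c_0>0$ such that
\begin{equation}\label{slow}
\|z_k\|_2\geq c_0(1-\eta)^k,\qquad k=0,1,2,\ldots .
\end{equation}
In particular, $\liminf_{\varepsilon\to0}\IT(\varepsilon)/\ln(1/\varepsilon)\geq10^{-5}\kappa$.
\end{thm}

\begin{proof}
Put $D=s^{(1)}+\gamma y$. By (\ref{key}), $D=s^{(2)}-s^{(3)}-s^{(4)}$. Steps 3 and 4 change neither $D$ nor $y$. When a step 2 is selected, we have $|s^{(2)}|^2/N\geq\frac12\max\{|s^{(3)}|^2/8,|s^{(4)}|^2\}$, and hence
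\[
|s^{(3)}|+|s^{(4)}|\leq(4+\sqrt2)|s^{(2)}|/W\leq0.00542|s^{(2)}| .
\]
So $|D|\geq0.9945N|t|$ before this step. After it, $|D|\leq0.00542N|t|+13|t|\leq0.0055N|t|$. Thus a step 2 decreases $|D|$ by at least $0.989N|t|$.

A step 1 sets $D=\gamma y$. The increments that follow it, up to the next step 1 if there is one, therefore satisfy
\[
\sum|t|\leq\frac{\gamma|y|}{0.989N}\leq\eta|y| .
\]
Let $y_*$ be the value of $y$ at the first step 1. From then on $|z_k^{(2)}|\geq|y_*|(1-\eta)^k$. Before then, or always if no step 1 occurs, $z_k^{(1)}=z_0^{(1)}$. So (\ref{slow}) holds provided that $z_0^{(1)}\neq0$ and, if $y_*$ is defined, $y_*\neq0$.

For each finite word over $\{2,3,4\}$, the value of $y$ after the corresponding steps is a linear functional of $z_0$. This functional is not zero. Indeed, the error $(A^TA)^{-1}e_1$ has $s=e_1$, so it is fixed by steps 2, 3 and 4, and it has $y=-1/\gamma$ by (\ref{key}). It now suffices to exclude the kernels of these countably many functionals and the hyperplane $z_0^{(1)}=0$.

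The last assertion follows from $-2\ln(1-\eta)\leq2\eta/(1-\eta)\leq20700/W^2$ and $\kappa\leq4.6W^2$.
\end{proof}

The two theorems extend to all larger sizes.

\begin{thm}\label{thm3}
Let $m\geq n\geq4$, $W\geq10^3$ and $q=\lfloor n/4\rfloor$. Let $A\in\mathbb R^{m\times n}$ be any matrix for which $A^TA$ is block diagonal with $q$ blocks $A_W^TA_W$ and an identity block of order $n-4q$. Then $4W^2\leq\kappa\leq4.6W^2$. For almost every $z_0$ and every realization of the GRCD method,
\begin{equation}\label{alln}
\limsup_{\varepsilon\to0}\frac{\IT_{\rm GGS}(\varepsilon)}{\ln(1/\varepsilon)}\leq9q,\qquad
\liminf_{\varepsilon\to0}\frac{\IT_{\rm GRCD}(\varepsilon)}{\ln(1/\varepsilon)}\geq10^{-5}q\kappa ,
\end{equation}
and hence
\[
\liminf_{\varepsilon\to0}\frac{\IT_{\rm GRCD}(\varepsilon)}{\IT_{\rm GGS}(\varepsilon)}\geq10^{-6}\,\mathrm{cond}(A)^2 .
\]
The same holds with GSL in place of GRCD.
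\end{thm}

\begin{proof}
By (\ref{cond}), $A$ and $A_W$ have the same extreme singular values. For almost every $z_0$, each of the $q$ blocks of $z_0$ satisfies the assumptions of Theorems \ref{thm1} and \ref{thm2}. A step changes $z$ and $s$ only in its own block. The steps of a $\frac12$-greedy sequence that fall in one block form a $\frac12$-greedy sequence for $A_W$. Likewise, those of the GGS method form a GGS sequence for $A_W$.

Accuracy $\varepsilon$ requires every block of $z_k$ to have norm at most $\sqrt\varepsilon\|z_0\|_2$. Applying (\ref{slow}) to each block and adding the numbers of steps gives the second estimate in (\ref{alln}).

For the first estimate, put $\xi=0.44\sqrt{\varepsilon/n}\,\|z_0\|_2$. Accuracy $\varepsilon$ is reached when $\|s\|_\infty\leq\xi$. Until then, every GGS step is made in a block whose residual has norm larger than $\xi$. By (\ref{fast}), this happens at most $9\ln(1/\varepsilon)+O(1)$ times in each of the $q$ blocks, where $O(1)$ does not depend on $\varepsilon$. Each index of the identity block is used at most once.
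\end{proof}

\begin{rmk}\label{rmk3}
By (\ref{up1}), $\limsup_{\varepsilon\to0}\IT_{\rm GRCD}(\varepsilon)/\ln(1/\varepsilon)\leq2n\kappa$ for every matrix. So in Theorem \ref{thm3} the GRCD method is as slow as it can be, up to an absolute constant. The GGS method achieves the order that (\ref{up2}) guarantees for bounded $\kappa$. The asymptotic speed-up is $O(\kappa)$ on any family of problems on which the GGS method takes $\Omega(n\ln(1/\varepsilon))$ steps.
\end{rmk}

\begin{rmk}\label{rmk4}
The vectors $u_k=Ax_k$ are Kaczmarz iterates for $A^Tu=A^Tb$, with residuals $s_k$; see \cite{N16}. Thus Theorem \ref{thm3} with $m=n$ also separates the maximal residual Kaczmarz method from the maximal distance method and from the greedy randomized Kaczmarz method \cite{BW18}, by the same asymptotic factor.
\end{rmk}

The column norms of $A_W$ have the ratio $\rho=\sqrt N\approx W$. The next lower bound, proved by an invariant cone argument, shows that a large ratio is essential.

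\begin{thm}\label{thm4}
Let $A\in\mathbb R^{m\times n}$ have full column rank, and suppose that $\mu_{h+1}\geq16n\mu_h/\theta$ for some $1\leq h<n$. Then $\mu_h\leq1/16$, and there is a quadratic form $\Psi$, positive on a nonempty open cone, such that every $\theta$-greedy sequence satisfies
\[
\|Az_k\|_2^2\geq(1-8\mu_h)^k\,\Psi(z_0),\qquad k=0,1,2,\ldots .
\]
\end{thm}

\begin{proof}
The first claim follows from $\mu_{h+1}\leq n$. Let $\Pi$ be the orthogonal projector onto the span of the left singular vectors of $\hat A$ that belong to $\mu_1,\dots,\mu_h$. With $v=Az$, put
\[
\Psi(z)=2\|\Pi v\|_2^2-\|v\|_2^2=\|\Pi v\|_2^2-\|(I-\Pi)v\|_2^2 .
\]
A step $j$ replaces $v$ by $v-d\hat A_{(j)}$, where $d=\hat A_{(j)}^Tv$. It decreases $\|v\|_2^2$ by $d^2$. Since $\|\Pi\hat A_{(j)}\|_2\leq\sqrt{\mu_h}$, it decreases $\|\Pi v\|_2^2$ by at most $2|d|\sqrt{\mu_h}\|\Pi v\|_2$. Hence, with $v=Az_k$,
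\[
\Psi(z_{k+1})-\Psi(z_k)\geq d^2-4|d|\sqrt{\mu_h}\|\Pi v\|_2\geq\tfrac12d^2-8\mu_h\|\Pi v\|_2^2 .
\]
On the other hand, $v$ lies in the range of $\hat A$, so
\[
d^2\geq\frac\theta n\|\hat A^Tv\|_2^2\geq\frac{\theta\mu_{h+1}}n\|(I-\Pi)v\|_2^2\geq16\mu_h\|(I-\Pi)v\|_2^2 .
\]
Thus $\Psi(z_{k+1})\geq(1-8\mu_h)\Psi(z_k)$. The result follows from $\|Az\|_2^2\geq\Psi(z)$.
\end{proof}

\begin{rmk}\label{rmk5}
Let $n\geq2$ and $\mu_1\leq(\theta/(16n))^{n-1}$. Since $\mu_n\geq1$, an index $h$ as in Theorem \ref{thm4} exists, and the smallest one has $\mu_h\leq(16n/\theta)^{n-2}\mu_1$. So for fixed $n$ and $\theta$, the dependence of (\ref{up1}) on $\mu_1$ is sharp on an open cone for \emph{every} such matrix. In fixed dimension and as $\mu_1\to0$, a factor bounded away from $1$ for almost every $z_0$ is therefore impossible for the GRCD and GSL methods. It is also impossible for the GGS method if $\rho$ stays bounded.
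\end{rmk}

\begin{rmk}\label{rmk6}
For the column directions of $A_W$, the ratio $\rho\approx W$ has the smallest possible order. Every column scaling of $A_W$ has the same numbers $\mu_j$. Interlacing with the columns $\{1,2\}$ and $\{1,3,4\}$ gives $\mu_1\leq1-W/\sqrt N\leq5007/W^2$ and $\mu_2\geq1-1/\sqrt2$. If the scaling has $\rho\leq W/1100$, then Theorem \ref{thm4} applies with $h=1$ and $\theta=\rho^{-2}$. The GGS method then needs $\Omega(W^2\ln(1/\varepsilon))$ steps on an open cone.
\end{rmk}

\section{An Example with Columns of Equal Norm}\label{sec4}
Because of the initial phase, the full speed-up of Theorem \ref{thm3} appears only at extremely small tolerances. In this section we give an example without an initial phase, and evaluate it analytically for the tolerance of \cite{ZL}. Its columns have unit norm, so the GGS and GSL methods coincide. The gain comes entirely from taking the largest entry of $s$ instead of a nearly largest one.

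Let $c=1/\sqrt2$ and $0<\lambda\leq1/45$, and let $A\in\mathbb R^{m\times3}$ satisfy
\begin{equation}\label{G3}
A^TA=\begin{pmatrix}1&1-\lambda&c\\1-\lambda&1&c\\c&c&1\end{pmatrix}.
\end{equation}
One eigenvalue is $\lambda$. The other two are those of $\left(\begin{smallmatrix}2-\lambda&1\\1&1\end{smallmatrix}\right)$, and so $2/\lambda\leq\kappa\leq3/\lambda$.

\begin{thm}\label{thm5}
Let $0<\delta<1$, and let $z_0$ satisfy $z_0^{(1)}z_0^{(2)}>0$ and $|z_0^{(3)}|>|S_0|$, where $S_0=z_0^{(1)}+z_0^{(2)}$. For the matrix (\ref{G3}) and all sufficiently small $\lambda$, depending on $z_0$ and $\delta$, the GGS method satisfies
\begin{equation}\label{e1}
\|z_k\|_2^2\leq3\cdot0.51^k\|z_0\|_2^2\quad\text{for all }k,
\end{equation}
whereas with probability at least $1-\delta$ the GRCD method satisfies
\begin{equation}\label{e2}
\|z_k\|_2\geq0.4\,\delta\,|S_0|\,(1-3\lambda)^k\quad\text{for all }k .
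\end{equation}
\end{thm}

\begin{proof}
In this proof put $S=z^{(1)}+z^{(2)}$ and $y=z^{(1)}-z^{(2)}$. Then
\begin{equation}\label{id3}
s^{(1)}-s^{(2)}=\lambda y,\qquad s^{(1)}+s^{(2)}-2cs^{(3)}=(1-\lambda)S,\qquad s^{(3)}=cS+z^{(3)} .
\end{equation}
A step $j\in\{1,2\}$ will be called a twin step of size $d=s^{(j)}$. It replaces $y$ by $y-d$ if $j=1$ and by $y+d$ if $j=2$, and it subtracts $cd$ from $s^{(3)}$. Afterwards the first two entries of $s$ are $0$ and $\pm\lambda y$ in some order. A step 3 subtracts $cs^{(3)}$ from both of these entries. Let $d_\ell$ be the size of the $\ell$th twin step, and let $y_\ell$ be the value of $y$ after it.

We may assume $S_0>0$. The initial value $y_0$ satisfies $|y_0|<S_0$. For $\lambda=0$ we have $s_0^{(1)}=s_0^{(2)}$ and
\[
|s_0^{(3)}|^2-|s_0^{(1)}|^2=\tfrac12\big(|z_0^{(3)}|^2-S_0^2\big)>0 .
\]
So for small $\lambda$ both methods begin with a step 3. It gives $z_1^{(3)}=-cS_0$ and
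\[
s_1=\big(S_0/2-\lambda z_0^{(2)},\ S_0/2-\lambda z_0^{(1)},\ 0\big)^T .
\]

Consider the GGS method. When $s^{(1)},s^{(2)}>0=s^{(3)}$, it selects the larger entry $d$. By (\ref{id3}), this replaces $|y|$ by $\big||y|-d\big|$. For small $\lambda$ we have $|y_0|<2d_1\leq S_0$, so $|y_1|\leq d_1$. Suppose that after the $\ell$th twin step $d_\ell>0$, $|y_\ell|\leq d_\ell$ and $s^{(3)}=-cd_\ell$. Since $\lambda<c$, a step 3 follows. It makes the first two entries of $s$ equal to $d_\ell/2$ and $d_\ell/2\pm\lambda y_\ell$, both positive. Hence
\[
d_\ell/2\leq d_{\ell+1}\leq(\tfrac12+\lambda)d_\ell,\qquad|y_{\ell+1}|=\big||y_\ell|-d_{\ell+1}\big|\leq d_{\ell+1}.
\]
By induction this pattern continues forever, and $d_\ell\leq0.51^\ell S_0$ if $\lambda\leq0.01$.

By (\ref{id3}), after the $\ell$th twin step $|S-d_\ell|\leq2\lambda d_\ell/(1-\lambda)$ and $z^{(3)}=-c(d_\ell+S)$. After the next step $z^{(3)}=-cS$. Since $\|z\|_2^2=\frac12(S^2+y^2)+|z^{(3)}|^2$, we get $\|z_{2\ell}\|_2^2\leq4d_\ell^2$ and $\|z_{2\ell+1}\|_2^2\leq2d_\ell^2$ for $\ell\geq1$. Together with $S_0^2\leq\frac23\|z_0\|_2^2$ and $\|z_1\|_2\leq\|z_0\|_2$, this proves (\ref{e1}).

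Now consider the GRCD method. Put
\[
F=\max\{|s^{(1)}|,|s^{(2)}|\}+c|s^{(3)}|,\qquad\Phi=|y|-3F,
\]
and let primes denote values after a step. A step 3 fixes $y$ and does not increase $F$. A twin step of size $d$ gives $F'\leq F-|d|/2+\lambda|y'|$ and $|y'|\geq|y|-|d|$. Since the method is $\frac12$-greedy, $F\leq(1+c)\sqrt2|d|\leq2.5|d|$. As $\lambda\leq1/45$, it follows that
\[
\Phi'\geq(1-3\lambda)|y|-3F+|d|/2=(1-3\lambda)\Phi-9\lambda F+|d|/2\geq(1-3\lambda)\Phi .
\]
So once $\Phi$ is positive, each step multiplies it by at least $1-3\lambda$.

Fix $L$ with $2^{-L}\leq\delta/20$, and look at the first $2L$ steps for $\lambda=0$. After the first step the residual has alternately the forms $(d,d,0)^T$ and $(0,0,-cd)^T$. The corresponding sets $\mathcal V_k$ are $\{1,2\}$ and $\{3\}$, and they are determined by strict inequalities. Moreover $d_\ell=2^{-\ell}S_0$, and $S=2^{-\ell}S_0$ after $\ell$ twin steps. There are $2^L$ equally likely index sequences, and
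\[
y_L=y_0+S_0\sum_{\ell=1}^L\pm2^{-\ell}
\]
runs through $2^L$ points with spacing $2^{1-L}S_0$. Call an index sequence good if $|y_L|>0.9\delta S_0$. The good sequences have total probability at least $1-0.9\delta-2^{-L}\geq1-0.95\delta$. Along a good sequence, for $k\leq2L$,
\[
2\|z_k\|_2\geq|y|+|S|\geq|y_L|>0.9\delta S_0 .
\]
At $k=2L$ we have $F=2^{-L-1}S_0$, and hence $\Phi>0.82\delta S_0$.

There are only finitely many index sequences of length $2L$, and the iterates along each depend continuously on $\lambda$. For small $\lambda$ the sets $\mathcal V_k$ are therefore unchanged, and the selection probabilities are close to their values at $\lambda=0$. So the good sequences have total probability at least $1-\delta$. Along them $\|z_k\|_2\geq0.4\delta S_0$ for $k\leq2L$, and $\Phi\geq0.8\delta S_0$ at $k=2L$. Since $\|z\|_2\geq|y|/\sqrt2\geq\Phi/\sqrt2$, the estimate (\ref{e2}) follows.
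\end{proof}

\begin{rmk}\label{rmk7}
Take $x_\star=(1,2,4)^T$, and use $x_0=0$ and $\varepsilon=10^{-6}$ as in \cite{ZL}. Let $\lambda$ be sufficiently small. By (\ref{e1}), the GGS method stops within $23$ iterations. By (\ref{e2}) with $\delta=0.1$, with probability at least $0.9$ the GRCD method cannot stop before $0.12(1-3\lambda)^k\leq10^{-3}\sqrt{21}$. This requires $k\geq1/\lambda\geq\kappa/3$. The IT speed-up is then at least $\mathrm{cond}(A)^2/69$. By Remark \ref{rmk5}, the estimate (\ref{e1}) cannot be extended to almost every $z_0$ for a fixed small $\lambda$.
\end{rmk}

\end{document}
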